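# Locating a Blind Mobile Target under False Alarms: A Minimax Posterior Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Searchers with noisy binary sensors look for a speed-limited target on an $n\times W$ grid, $n\ge W$. They may wait as long as they like and must then name the target's current cell. This paper studies the largest success probability $V$ they can guarantee against a *blind* target, which sees neither the searchers nor their readings. False-alarm probabilities $p_f$ are positive, detection probabilities $p_d$ are bounded away from one, and $\beta$ is the sum of $\log(p_d/p_f)$ over the team.

If the searchers are slower than the target, then $V\le e^{C\beta}/(nW)$. If they are at least as fast and $\beta$ is below a constant, then, with $\kappa=W/\beta$,
$$\max\Big\{\frac1{nW},\,e^{-C\kappa/\log\kappa}\Big\}\le V\le 2\max\Big\{\frac1{nW},\,e^{-c\kappa/\log\kappa}\Big\}.$$
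In this second regime there is a critical width of order $\beta\log n\log\log n$ as $n\to\infty$. Above it, the target can keep every posterior probability below $2/(nW)$ forever, whatever the readings. Below it, $V\ge n^{-1/2}$.

## 1 Introduction

Robot teams are used to find people, vehicles and intruders, and a search usually ends with a report of where the target is. When sensors raise false alarms, the report can be wrong.

Zhang, Liang and Liu [1] model such a search as a partially observable stochastic game on a grid. They call it $\alpha$-detectable if the searchers can almost surely drive their cell-by-cell beliefs to a single confident peak. The definition does not require the peak to be at the target. Their analysis of identical searchers takes as its worst case a target that makes the belief flat, which they note is usually impossible in one move. This suggests a question. How often can the reported cell be right, and can a target of bounded speed really keep the true posterior flat forever?

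One line of work prescribes the target's motion. Kim and Lamacraft [2] and McCulloch and Nahum [3] study a random walk watched by a full array of noisy sensors. The latter argue, by renormalization and simulation, that Bayesian tracking always succeeds in two dimensions. Adversarial motion on grids has been studied with noiseless tests [4].

The closest probabilistic work concerns the unpredictable paths of Benjamini, Pemantle and Peres [5]. Häggström and Mossel [6] improved their construction, and Hoffman [7] showed that the resulting predictability profile is optimal. Such paths serve as priors for testing whether a trail is present in a noise field [8, 9]. Over $T$ steps, the hitting probabilities in [6], conditioned on the whole past, sum to order $\log^2T$. This points to a width $\beta\log^2n$ in our problem. The true order is smaller, and our proof avoids conditioning on the whole past.

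A further difficulty is that patient searchers can wait for any finite run of lucky readings. The target must therefore be safe against every record, including very unlikely ones. Waiting for extreme evidence is an old idea in finite-memory testing [10]. We combine it with the contact expansion of pinning models [11] and a multiscale velocity field that extends the one in [6].

The contributions are as follows. They concern a blind target and the sensors of Assumption 1.

- **Value and speed.** $V$ is the best bound that the target can impose on all posteriors at all times (Lemma 2). For searchers slower than the target, $\log(nWV)$ is at most $C\beta$ (Theorem 1).
- **Width.** For searchers at least as fast as the target and small $\beta$, we prove the two-sided bound in the abstract and find the order of the critical width (Theorem 4 and Corollary 1).
- **Memory.** In the same regime, a reflected walk with known, independent steps can be located with probability $e^{-C/\beta}$ on every grid (Proposition 1). On large square grids, a target with memory holds the searchers to twice a blind guess.

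Sections 2 and 3 give the tools and the problem. Section 4 treats speed and the searchers' guarantees, and Section 5 constructs the evasion strategy. Section 6 combines the bounds, and Section 7 concludes.

**Notations:** Logarithms are natural unless marked, and $\lfloor\cdot\rfloor$ acts on each coordinate. Positive constants $c,C$ may change from line to line. They depend only on the parameters $r,r_s,\bar p$ of Section 3.

## 2 Preliminaries

### 2.1 Entropy and Concentration

Let $\mathrm{Ent}(X)$ be the entropy of a discrete variable. By Jensen's inequality, an independent copy $X'$ satisfies $\mathbb P(X=X')\ge e^{-\mathrm{Ent}(X)}$. If $X$ takes nonnegative integer values, comparison with the geometric law gives $e^{\mathrm{Ent}(X)}\le e(1+\mathbb EX)$.

We also use McDiarmid's inequality [12]. If changing the $i$-th of several independent arguments changes a real function $f$ by at most $c_i$, then $\mathbb P(|f-\mathbb Ef|\ge x)\le2\exp(-2x^2/\sum c_i^2)$.

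### 2.2 Densities of Random Cosines

**Lemma 1.** Let $\theta^2d\le1$. Let $\Xi_1,\Xi_2,\Xi_3$ be independent, each a sum of $d$ independent uniform variables on $[-\theta,\theta]$. For real $\varphi_l$ and $\rho_l\ge\rho>0$, the variable $\sum_{l=1}^3\rho_l\cos(\varphi_l+\Xi_l)$ has density at most $C/(\rho\theta^2d)$.

**Proof.** Put $\sigma=\theta\sqrt d$. The density of $\Xi_l$ is log-concave with variance $\sigma^2/3$, so it is unimodal and at most $C/\sigma$. Reduction modulo $2\pi$ adds at most $1/(2\pi)$ to this bound. Hence the density $g$ of the cosine satisfies $g(x)\le C/(\sigma\sqrt{1-|x|})$.

Integrate this bound where $1-|x|\le\sigma^2$, and use $g\le C/\sigma^2$ and $\int g=1$ elsewhere. This gives $\int g^{3/2}\le C/\sigma$. Each summand therefore has a density with $L^{3/2}$ norm at most $C(\rho\sigma^2)^{-1/3}$. Young's inequality $\|g_1*g_2*g_3\|_\infty\le\prod_l\|g_l\|_{3/2}$ finishes the proof. $\square$

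## 3 Problem Formulations

### 3.1 Mobile Target Localization

We use the motion and sensing model of [1] on $\mathcal A=\{1,\dots,n\}\times\{1,\dots,W\}$, with $n\ge W$. The target follows a path $w_0,w_1,\dots$ with $\|w_t-w_{t-1}\|_\infty\le r$. There are $m$ searchers with speed limit $r'$, who may share cells. Both speeds are positive integers.

At time $t\ge1$, searcher $i$ moves and then reads every cell of its footprint $\mathcal C_t^i$, the $\ell^\infty$ ball of radius $r_s$ around it. A footprint has at most $S=(2r_s+1)^2$ cells. A reading is positive with probability $p_d^i$ at the target's cell and $p_f^i$ elsewhere. Given the positions, readings are independent.

**Assumption 1.** For some $\bar p<1$ and all $i$, we have $0<p_f^i<p_d^i\le\bar p$.

This assumption holds throughout. Put $\beta_i=\log(p_d^i/p_f^i)$ and $\beta=\sum_i\beta_i$.

The target chooses a law $\mu$ on the set $\Omega$ of feasible paths, with any initial cell. The searchers start at given cells. Using their pooled readings and private randomness, they choose their moves, a stopping time $\tau$ and a cell $\hat a$.

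**Definition 1** (localization value).
$$V=\sup_{\text{search strategies}}\ \inf_\mu\ \mathbb P(\tau<\infty,\ \hat a=w_\tau).$$

**Remark 1.** The game in [1] lists observations for the searchers only, and we accordingly take the target to be blind. Our upper bounds on $V$ also hold against a better-informed target. Our lower bounds use blindness.

*Problem 1 (attainable confidence):* How does $V$ depend on the speeds, the sensors and the shape of the grid?

*Problem 2 (evasion strategy):* How can the target keep the posterior nearly flat under every record?

### 3.2 Posterior Reformulation

A *record* $\mathbf h$ of length $t$ lists feasible searcher positions and readings $o_a^i(u)\in\{0,1\}$ up to time $t$. Define
$$\ell_u(a)=\prod_{i:\,a\in\mathcal C_u^i}\Big(\frac{p_d^i}{p_f^i}\Big)^{o_a^i(u)}\Big(\frac{1-p_d^i}{1-p_f^i}\Big)^{1-o_a^i(u)},\qquad Z_t=\mathbb E_\mu\prod_{u\le t}\ell_u(w_u).$$
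The Bayesian posterior is
$$b^\mu_{\mathbf h}(a)=Z_t^{-1}\,\mathbb E_\mu\Big[\mathbf 1\{w_t=a\}\prod_{u\le t}\ell_u(w_u)\Big].$$
Since $\log\frac{1-p_f^i}{1-p_d^i}\le\frac{p_d^i-p_f^i}{1-p_d^i}\le\frac{\bar p}{1-\bar p}\beta_i$, we have
$$|\log\ell_u(a)|\le C\sum_{i:\,a\in\mathcal C_u^i}\beta_i.\tag{1}$$

**Lemma 2.** $V=\inf_\mu\sup_{\mathbf h,a}b^\mu_{\mathbf h}(a)$.

**Proof.** Given the record and the searchers' private randomness, the target's cell has law $b^\mu_{\mathbf h}$. This proves "$\le$".

Conversely, let $0\le v<\inf_\mu\sup_{\mathbf h,a}b^\mu_{\mathbf h}(a)$. Let $P_{\mathbf h}(w)>0$ be the probability of the readings in $\mathbf h$ when the searchers take the listed positions and the target follows $w$. For $\mathbf h$ of length $t$, put
$$g_{\mathbf h,a}(w)=P_{\mathbf h}(w)\big(\mathbf 1\{w_t=a\}-v\big).$$
The open sets $\{\mu:\int g_{\mathbf h,a}\,d\mu>0\}$ cover the compact space of laws on $\Omega$, so finitely many of them do. The corresponding functions depend on finitely many coordinates. By the minimax theorem for matrix games, some law $\pi$ on these pairs satisfies $\mathbb E_\pi g_{\mathbf h,a}(w)>0$ for every $w$.

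The searchers now play rounds of a fixed length. In each round they draw $(\mathbf h,a)$ from $\pi$ and follow the listed positions. They announce $a$ if the readings agree with $\mathbf h$. Otherwise they return to their initial cells.

A time shift of a feasible path is feasible. So, for each fixed path, every round ends in an announcement with probability bounded below, and that announcement is correct with conditional probability at least $v$. Hence $V\ge v$. $\square$

Our evasion strategies move on the torus $\mathbb T=\mathbb Z_{2n}\times\mathbb Z_{2W}$. The *fold* sends $k\in\{0,\dots,2n-1\}$ to $\min\{k+1,2n-k\}$, and acts likewise on the second coordinate. It does not increase distances, and every cell has four preimages. We regard $\ell_u$ as a function on $\mathbb T$ through the fold.

## 4 Localizability

### 4.1 Localizability Analysis: Slower Searchers

**Theorem 1.** For all speeds,
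$$V\ge \frac{e^\beta}{e^\beta+|\mathcal A|-1}.$$
If $r'<r$, then $V\le e^{C\beta}/|\mathcal A|$.

**Proof.** Every $n$ steps, the searchers gather at a fresh uniform cell. They announce it if all $m$ readings there are positive. For every target path, a round gives a correct announcement with probability $|\mathcal A|^{-1}\prod p_d^i$ and a wrong one with probability $(1-|\mathcal A|^{-1})\prod p_f^i$. This proves the first bound.

Now let $r'\le r-1$. The target starts uniformly on $\mathbb T$ and moves in independent blocks of length $T=4n$. In each block it draws $\zeta$ uniformly from $\{0,\dots,2n-1\}\times\{0,\dots,2W-1\}$. Its displacement after $u$ steps is
$$\big(ru-\lfloor u\zeta_1/T\rfloor,\ \lfloor u\zeta_2/T\rfloor\big).$$
The end of a block is uniform on $\mathbb T$ given its start.

Let $x_u$ be the target's unwrapped first coordinate and $y_u$ that of a searcher. The searcher covers the target only if $x_u-y_u+1$ or $x_u+y_u$ lies within $r_s$ of $2n\mathbb Z$. Each of these sequences is nondecreasing, gains at least $\Delta/2-1$ in $\Delta$ steps, and gains at most $8rn$ in a block. Thus each searcher covers the target at most $C$ times per block.

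By (1), the product of the $\ell_u(w_u)$ over any part of two consecutive blocks lies in $[e^{-C\beta},e^{C\beta}]$. Given the path up to the start of the previous block, the current position is uniform. In the first block it is uniform by the choice of start. Hence every posterior probability is at most $e^{2C\beta}/|\mathcal A|$, and Lemma 2 applies. $\square$

With identical sensors, a slower team therefore needs order $\log|\mathcal A|$ members to reach a fixed confidence, and that many suffice.

### 4.2 Localizability Analysis: Searchers as Fast as the Target

For two paths of $T$ steps, let $N(w,\gamma)=\#\{1\le t\le T:w_t=\gamma_t\}$. Then
$$e^{\beta N(w,\gamma)}\ge\prod_{t=1}^T\big(1+\beta\mathbf 1\{w_t=\gamma_t\}\big)=\sum_{A\subseteq\{1,\dots,T\}}\beta^{|A|}\,\mathbf 1\{w=\gamma\text{ on }A\}.\tag{2}$$
Call $(T,\rho)$ a *growth pair* if, for every law $\nu$ of $T$-step target paths from a fixed cell, some target path $\gamma$ from that cell satisfies
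$$\mathbb E_\nu\big[e^{\beta N(w,\gamma)}\mathbf 1\{w_T=\gamma_T\}\big]\ge\rho.$$

**Lemma 3.** If $r'\ge r$ and $(T,\rho)$ is a growth pair with $\rho>1$, then $V\ge(1-\rho^{-1/T})/S$.

**Proof.** Fix $\mu$. The searchers gather at time $n$ in a cell $a$ with $\mu(w_n=a)\ge1/|\mathcal A|$, and then follow one path $\gamma$ together. Let all readings be positive. Then $\ell_t\ge1$ everywhere, and $\ell_t(\gamma_t)=e^\beta$ for $t>n$.

Choose $\gamma$ block by block. For each block, apply the growth property to $\mu$ weighted by the likelihood so far and conditioned on meeting $\gamma$ at all previous block ends. This gives $Z_{n+kT}\ge\rho^k/|\mathcal A|$ for all $k$.

For each $1<\rho'<\rho^{1/T}$, some $t>n$ therefore has $Z_t\ge\rho'Z_{t-1}$. Outside the common footprint $\ell_t=1$, so the posterior mass there is at most $Z_{t-1}/Z_t\le1/\rho'$. Some cell then has posterior at least $(1-1/\rho')/S$. Apply Lemma 2. $\square$

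The next proof looks for a time window of nearly maximal slope, a device familiar from affine approximation of Lipschitz functions [13].

**Lemma 4.** Let $H=\log T$. If $H\ge C$ and $\beta H\log H\ge CW$, then $(T,2)$ is a growth pair.

**Proof.** *Step 1: a steep window.* Let $x_t$ be the first coordinate of $w_t$, and put $\varepsilon=4r/H$. For each path, choose $0\le p<q\le T$ to maximize
$$\frac{x_q-x_p}{q-p}+\varepsilon\log(q-p).$$
Write $M=q-p$ and $s=(x_q-x_p)/M$. The pair $(0,T)$ scores at least $3r$, and $s\le r$, so $M\ge\sqrt T$.

Condition $\nu$ on the most likely value of $(p,q,x_p,x_q,w_T)$, and call the result $\nu'$. For large $T$ there are at most $T^7$ values, so $\nu\ge T^{-7}\nu'$.

Consider integers $\Delta\in[H,M/H^2]$, and put $m_\Delta=\varepsilon\Delta\log(M/\Delta)\ge1$. By maximality, the deficit
$$D(t,\Delta)=\lfloor s\Delta+m_\Delta\rfloor-(x_{t+\Delta}-x_t)$$
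is a nonnegative integer. Telescoping gives
$$\sum_{t=p}^{q-\Delta}(x_{t+\Delta}-x_t)=\sum_{j=0}^{\Delta-1}(x_{q-j}-x_{p+j})\ge\Delta sM-r\Delta(\Delta-1).$$
Consequently,
$$\sum_{t=p}^{q-\Delta}D(t,\Delta)\le Mm_\Delta+2r\Delta^2\le2Mm_\Delta.\tag{3}$$
Since $\log M\ge H/2$, comparison with an integral gives
$$R:=\sum_\Delta\frac1{m_\Delta}\ge cH\big(\log\log(M/H)-\log\log H^2\big)\ge cH\log H.$$

*Step 2: random contact times.* Let $k=\lfloor H^2/2\rfloor$. Draw $t_0$ uniformly from $\{p,\dots,p+\lfloor M/2\rfloor\}$. Independently draw $\Delta_1,\dots,\Delta_k$ with law $Q(\Delta)=1/(Rm_\Delta)$, and put $t_i=t_{i-1}+\Delta_i\le q$.

Let $D_i=\mathbb E_{\nu'}D(t_{i-1},\Delta_i)$. Given $\Delta_i$, the time $t_{i-1}$ takes each value with probability at most $2/M$. By (3),
$$\mathbb E\big[(1+D_i)/m_{\Delta_i}\big]\le5.\tag{4}$$

*Step 3: two copies.* Let $w,\gamma$ be independent with law $\nu'$. The cell $w_{t_i}$ is determined by $w_{t_{i-1}}$, the deficit and its own second coordinate. For fixed times, Section 2.1 therefore gives
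$$\mathbb P(w_{t_i}=\gamma_{t_i}\text{ for }0\le i\le k)\ge(2rT+1)^{-2}\prod_{i=1}^k\frac1{eW(1+D_i)}.$$
For fixed $t_0$, different sequences $(\Delta_i)$ give different sets $\{t_1,\dots,t_k\}$ in (2). Sum over them and average over $t_0$. Jensen's inequality and (4) yield
$$\mathbb Ee^{\beta N(w,\gamma)}\ge T^{-3}\,\mathbb E\prod_{i=1}^k\frac{\beta Rm_{\Delta_i}}{eW(1+D_i)}\ge T^{-3}\Big(\frac{\beta R}{5eW}\Big)^k\ge T^{-3}2^k.$$
Both copies end in the same cell. So some fixed $\gamma$ achieves at least $2^kT^{-10}$ under $\nu$, and this exceeds $2$ for large $H$. $\square$

**Theorem 2.** Let $r'\ge r$ and $\kappa=\max\{W/\beta,3\}$. Then
$$V\ge e^{-C\kappa/\log\kappa}\qquad\text{and}\qquad V\ge\big(1-(2r+1)^2e^{-\beta}\big)/S.$$

**Proof.** For a large constant $C'$, the integer $T=\lceil e^{C'\kappa/\log\kappa}\rceil$ satisfies the hypotheses of Lemma 4. Lemma 3 then gives $V\ge1/(2ST)$. For the second bound, choosing the most likely next cell shows that $(1,e^\beta/(2r+1)^2)$ is a growth pair. $\square$

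The prediction rule of [1] uses one step distribution at each time. Apart from the treatment of the walls, this resembles a walk with independent steps. Such a target is much easier to locate.

**Proposition 1.** Let $r'\ge r$ and $\beta\le1$. Suppose the target is the fold of a walk on $\mathbb T$ with known law. Suppose its steps have $\ell^\infty$ norm at most $r$ and are independent of each other and of the start. Then the searchers can announce correctly with probability at least $e^{-C/\beta}$ on every grid.

**Proof.** By Chebyshev's inequality, an increment over $\Delta$ steps lies in some fixed set of $C\Delta$ points with probability at least $1/2$. Two independent copies thus have equal increments with probability at least $c/\Delta$. Choose an integer $R\le e^{C/\beta}$ with $\sum_{\Delta\le R}c\beta/\Delta\ge2$. By (2), two copies with the same start satisfy $\mathbb Ee^{\beta N}\ge2^k$ over $kR$ steps. Some fixed $\gamma$ does as well.

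From any posterior, the searchers gather in $n$ steps at the fold of a point with predicted probability at least $1/(4|\mathcal A|)$. They then follow the fold of such a $\gamma$. If all readings are positive, $Z$ grows by at least $2^k/(4|\mathcal A|)$, and the first $n$ steps contribute at most $e^{\beta n}$.

For large $k$, some later step multiplies $Z$ by at least $2^{1/(2R)}$. As in Lemma 3, a cell then has posterior at least $1/(4RS)$. These attempts have bounded length and succeed with probability bounded below. Repeating them reaches this level almost surely, and the searchers announce when it does. $\square$

## 5 Algorithm for an Evasion Strategy

### 5.1 Multiscale Motion of the Target

Fix an integer $L$ with $W\le L\le n$. Let $T$ be the power of two in $[4L,8L)$, and set
$$2^J=2T,\qquad\theta=J^{-1/2},\qquad\Gamma=1+\frac{J\log J}{W}.$$
A dyadic interval $K\subseteq\{0,\dots,2^J-1\}$ has *level* $\log_2|K|$.

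**Algorithm 1.** Start uniformly on $\mathbb T$. Repeat the following block independently, and play the folded path.

1. For each dyadic $K$, independently draw $\xi_K$ uniformly from $[-\theta,\theta]^4$ and $\chi_K,\chi'_K$ uniformly from $[-1,1]$. Put $\Phi_K=\sum_{K'\supseteq K}\xi_{K'}$.
2. Define $v(u)=(v_1(u),v_2(u))$ by
$$v_1(u)=\sum_{k=1}^4\cos\Phi_{\{u\},k}+\sum_{K\ni u}\big(|K|^{-1/3}+J^{-1}\big)\chi_K,\qquad v_2(u)=\sum_{K\ni u}|K|^{-1/3}\chi'_K.$$
3. Independently draw $U$ uniformly from $\{0,\dots,T-1\}$ and $\zeta$ uniformly from $\{0,\dots,2L-1\}\times\{0,\dots,2W-1\}$.
4. For $0\le k\le T$, let the displacement after $k$ steps be
$$X_k=\Big\lfloor\frac1{24}\sum_{u=U+1}^{U+k}v(u)+\frac kT\,\zeta\Big\rfloor.$$

Since $\|v(u)\|_\infty\le11$ and $\|\zeta\|_\infty\le T/2$, the target moves at speed at most one.

The $\chi$ terms follow the construction of [6]. The cosines allow fluctuations of size $J^{-1/2}$ at every level while keeping the speed bounded. Lemma 1 will give a density bound $J/d$ across $d$ levels. Summing it over $d$ produces the term $J\log J$ in $\Gamma$.

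### 5.2 Contact Estimates

Let $A\subseteq\{0,\dots,2^J-1\}$. Consecutive elements $t<t'$ define a *gap* $G=\{t+1,\dots,t'\}$ of length $\Delta_G=t'-t$. Let $I_G$ be the smallest dyadic interval containing $t$ and $t'$, and let $j_G$ be its level.

The intervals $I_G$ are distinct and form a tree under inclusion. Let $d_G$ be the level difference between $I_G$ and its parent in this tree. At the root, put $d_G=J+1-j_G$. Thus $1\le d_G\le J$. Define
$$q_G=\Delta_G^{-4/3}+\Big(\frac{2^{j_G}}{\Delta_G}\Big)^{1/3}\frac{J}{Wd_G\Delta_G}.$$

**Lemma 5.** For any real numbers $z_G,z'_G$, the probability that every gap satisfies
$$\Big|\sum_{u\in G}v_1(u)-z_G\Big|\le24\quad\text{and}\quad\operatorname{dist}\Big(\sum_{u\in G}v_2(u)-z'_G,\ 48W\mathbb Z\Big)\le24$$
is at most $\prod_GCq_G$.

**Proof.** *Step 1: the second coordinate.* Call the maximal dyadic intervals in $G$ its *pieces*. There are at most two of each length, so a longest piece $K_G$ has $|K_G|\ge\Delta_G/4$.

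The variable $\chi'_{K_G}$ affects no other gap. Conditioning on all remaining variables bounds the probability of the second conditions by $\prod_GC(\Delta_G^{-2/3}+W^{-1})$.

Call $G$ *short* if $\Delta_G^{2/3}\le W$, and *long* otherwise. Let $E_G$ be the first condition. Since $v_1$ and $v_2$ are independent, it suffices to prove
$$\mathbb P\Big(\bigcap_GE_G\Big)\le\prod_{G\text{ short}}C\Delta_G^{-2/3}\prod_{G\text{ long}}C\Big(\frac{2^{j_G}}{\Delta_G}\Big)^{1/3}\frac J{d_G\Delta_G}.\tag{5}$$

*Step 2: conditioning.* Call a dyadic interval *outer* if it lies in no gap. Every $I_G$ is outer. Let $\mathcal G$ be generated by the $\xi_K$ with $K$ strictly inside a piece, and by all $\chi_K$ except the $\chi_{K_G}$. Let $\mathbb P'$ denote probability given $\mathcal G$ and the outer $\xi_K$.

Under $\mathbb P'$ the events $E_G$ are independent. The variable $\chi_{K_G}$ has coefficient $b_G=|K_G|^{2/3}+|K_G|/J$ in the sum over $G$, so
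$$\mathbb P'(E_G)\le24/b_G.\tag{6}$$
This is the bound needed for short gaps.

Fix a long gap and drop its subscript, so that $b\ge\max\{1,\Delta\theta^2/4\}$. For each of its pieces $K$, put $h_K=\log_2(|I|/|K|)$ and
$$Y_{K,k}=\frac1{|K|}\sum_{u\in K}e^{\mathrm i(\Phi_{\{u\},k}-\Phi_{K,k})},\qquad y_K=\mathbb EY_{K,k}=\Big(\frac{\sin\theta}\theta\Big)^{\log_2|K|}\in[5/6,1].$$
Changing $\xi_{K',k}$ for $K'\subsetneq K$ changes $Y_{K,k}$ by at most $2\theta|K'|/|K|$. The squares of these bounds sum to at most $4\theta^2$. McDiarmid's inequality, applied to real and imaginary parts, gives $\mathbb E|Y_{K,k}-y_K|^4\le C\theta^4$.

Define a $\mathcal G$-measurable variable $\lambda\ge1$ by
$$\lambda^2=1+\sum_K\frac{|K|}\Delta\Big(h_K^2+\theta^{-2}\sum_{k=1}^4|Y_{K,k}-y_K|^2\Big).$$
There are at most two pieces of each length, so Minkowski's inequality gives
$$\mathbb E\lambda^3\le C\big(1+\log_2(2^j/\Delta)\big)^3\le C(2^j/\Delta)^{1/3}.\tag{7}$$

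*Step 3: one long gap.* We construct a $\mathcal G$-measurable function $f$ on $\mathbb R^4$ such that
$$\mathbb P'(E)\le f(\Phi_I),\qquad\sup_\varphi\mathbb E_\Xi f(\varphi+\Xi)\le\frac{C\lambda^3J}{d\Delta},\tag{8}$$
where $\Xi$ is a sum of $d$ fresh copies of $\xi_K$.

If $\theta\lambda>1/4$, take $f=24/b$. This works because $f\le96J/\Delta$ and $d\le J<16\lambda^2$.

Suppose now that $\theta\lambda\le1/4$. Put
$$B_k=\sum_K|K|Y_{K,k},\qquad F(\varphi)=\sum_k\operatorname{Re}(e^{\mathrm i\varphi_k}B_k),\qquad\varepsilon_k(\varphi)=b+\Delta\theta|\sin\varphi_k|.$$
By Cauchy–Schwarz, $|B_k|\ge(5/6-\theta\lambda)\Delta\ge\Delta/2$.

Write $\psi=\Phi_{K,k}-\Phi_{I,k}$, so that $|\psi|\le\theta h_K$. We have
$$|(e^{\mathrm i\psi}-1)Y_{K,k}-\mathrm i\psi y_K|\le|\psi|\,|Y_{K,k}-y_K|+\psi^2/2.$$
Multiplying by $e^{\mathrm i\Phi_{I,k}}$, taking real parts and summing over pieces gives
$$\Big|\sum_{u\in G}\cos\Phi_{\{u\},k}-\operatorname{Re}(e^{\mathrm i\Phi_{I,k}}B_k)\Big|\le\Delta\theta\lambda|\sin\Phi_{I,k}|+\Delta\theta^2\lambda^2\le4\lambda^2\varepsilon_k(\Phi_I).$$
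The $\chi$ terms contribute a $\mathcal G$-measurable number plus $b\chi_{K_G}$. Hence, for a $\mathcal G$-measurable $\tilde z$, the event $E$ implies
$$|F(\Phi_I)-\tilde z|\le41\lambda^2\max_k\varepsilon_k(\Phi_I).\tag{9}$$

We next show that, for each $k$,
$$\mathbb P'(E)\le C\lambda/\varepsilon_k(\Phi_I).\tag{10}$$
If $|\sin\Phi_{I,k}|<12\theta\lambda$, then $\varepsilon_k\le49\lambda b$, and (6) suffices. Otherwise, vary only $\xi_{K_G,k}$. The derivative of the gap sum is
$$-|K_G|\operatorname{Im}\big(e^{\mathrm i\Phi_{I,k}}e^{\mathrm i\psi}Y_{K_G,k}\big).$$
Since $|K_G|\ge\Delta/4$, the definition of $\lambda$ gives $|e^{\mathrm i\psi}Y_{K_G,k}-y_{K_G}|\le4\theta\lambda$. The derivative therefore has constant sign and modulus at least $\Delta|\sin\Phi_{I,k}|/8$. It follows that $\mathbb P'(E)\le C/(\Delta\theta|\sin\Phi_{I,k}|)$. Together with (6), this proves (10).

By (9) and (10), the first part of (8) holds for
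$$f(\varphi)=\sum_{k=1}^4\frac{C\lambda}{\varepsilon_k(\varphi)}\,\mathbf 1\big\{|F(\varphi)-\tilde z|\le41\lambda^2\varepsilon_k(\varphi)\big\}.$$
To average the $k$-th term, condition on $\Xi_k$, which fixes $\varepsilon_k$. By Lemma 1, the sum of the other three terms of $F$ has density at most $CJ/(d\Delta)$. The factor $\varepsilon_k$ cancels, which proves the second part of (8).

*Step 4: all gaps.* The difference between $\Phi_{I_G}$ and its value at the parent is a sum of $d_G$ outer variables. So is $\Phi_{I_G}$ itself at the root. These sums use disjoint families of intervals and are independent of $\mathcal G$.

Integrate from the bottom of the tree upward, using (6) for short gaps and (8) for long gaps. The variables $\lambda$ of different gaps are independent, so (7) gives (5). $\square$

**Lemma 6.** If $\delta>0$ and $\delta\Gamma\le c$, then
$$\sum_{|A|\ge2}\prod_G\delta q_G\le C\delta\Gamma\,2^J.$$

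**Proof.** Let $I$ be dyadic of level $j$, and let $\emptyset\ne A\subseteq I$. Define $\omega_I(A)=\prod_G\delta q_G$, now taking $d_G=j+1-j_G$ at the root. Put
$$x=\frac{\min A-\min I+1}{|I|},\qquad y=\frac{\max I-\max A+1}{|I|},\qquad\Sigma_j=2^{-j}\sum_{\emptyset\ne A\subseteq I}\frac{\omega_I(A)}{(xy)^{2/3}}.$$
Singletons contribute at most
$$C_1=\sup_M\frac1M\sum_{p=1}^M\Big(\frac{p(M+1-p)}{M^2}\Big)^{-2/3}<\infty.$$

For $|A|\ge2$, let $I'$ be the smallest dyadic interval containing $A$, and let $k$ be its level. Its halves $I_\pm$ split $A$ into sets $A_\pm$, with parameters $x_\pm,y_\pm$. The middle gap $G$ has length
$$2^{k-1}(y_-+x_+)-1\ge2^{k-1}\sqrt{y_-x_+}.$$
Thus $\omega_I(A)=\delta q_G\,\omega_{I_-}(A_-)\,\omega_{I_+}(A_+)$, where
$$q_G\le C(y_-x_+)^{-2/3}2^{-k}a_k,\qquad a_k=2^{-k/3}+\frac J{W(j+1-k)}.$$

Suppose $I'$ is the $p$-th of the $M=2^{j-k}$ intervals of its level in $I$. Then $x\ge px_-/(2M)$ and $y\ge(M+1-p)y_+/(2M)$. The sum of $(xy)^{-2/3}$ over $p$ is therefore at most $CM(x_-y_+)^{-2/3}$.

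Summing over $A_\pm$ and $k$, the sets with $|A|\ge2$ contribute at most
$$C\delta\sum_{k=1}^ja_k\Sigma_{k-1}^2\le C\delta\Gamma\max_{k<j}\Sigma_k^2$$
to $\Sigma_j$. If $\delta\Gamma$ is small, induction gives $\Sigma_j\le2C_1$ for all $j\le J$. The last display with $j=J$ proves the lemma, since $xy\le1$. $\square$

### 5.3 Flatness of the Posterior

**Theorem 3.** If $\beta\Gamma\le c$, then under Algorithm 1 every record and every cell satisfy
$$b^\mu_{\mathbf h}(a)\le\frac{1+C\beta\Gamma}{LW}.$$
This holds even if the searchers have no speed limit.

**Proof.** Fix a record and a block, and count time from the start of that block. Put $\phi_u=\ell_u-1$. By (1), $\sum_{z\in\mathbb T}|\phi_u(z)|\le C\beta$. For $k\le T$, define
$$P_k(z,z')=\mathbb P(z+X_k=z'),\qquad M_k(z,z')=\mathbb E\Big[\mathbf 1\{z+X_k=z'\}\prod_{u=1}^k\big(1+\phi_u(z+X_u)\big)\Big].$$
We claim that all row and column sums of $|M_k-P_k|$ are at most $\eta=C\beta\Gamma$.

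Fix $U$, $\zeta$ and a set $B\subseteq\{0,\dots,T\}$. Prescribe the increments of $X$, as elements of $\mathbb T$, between consecutive times of $B$. Since $T<8n$, each first-coordinate increment has at most nine possible integer values. Lemma 5 therefore bounds the probability of this prescription by $\prod_GCq_G$, taken over the gaps of $U+B$.

Now expand the product in $M_k$. A row sum is at most
$$\sum_{\emptyset\ne B\subseteq\{1,\dots,k\}}\mathbb E\prod_{u\in B}|\phi_u(z+X_u)|\le\frac1T\sum_U\sum_B\ \prod_{G\text{ gap of }U+(B\cup\{0\})}C\beta q_G.$$
The set $U+(B\cup\{0\})$ determines $U$ and $B$. So Lemma 6 bounds this by $C\beta\Gamma$.

For a column sum, substitute $z=z'-X_k$. The factor at time $k$ is then deterministic, with $|\phi_k(z')|\le C\beta$. Treat the other times as before, using $U+(B\cup\{k\})$ with $B\subseteq\{1,\dots,k-1\}$. The total is at most $C\beta+(1+C\beta)C\beta\Gamma$. This proves the claim, and we may assume $\eta\le1/4$.

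Let $b$ be the posterior on $\mathbb T$ at the start of the block. Blocks are independent, so the posterior $k$ steps later is $bM_k$ divided by its total mass. By the claim, its largest entry is at most
$$\frac{\|bP_k\|_\infty+\eta\|b\|_\infty}{1-\eta}.\tag{11}$$
Each $P_k$ is a convolution, so $\|bP_k\|_\infty\le\|b\|_\infty$. Also, $X_T$ is $\zeta$ plus an independent variable, so $\|bP_T\|_\infty\le u_0:=1/(4LW)$.

By (11), the bound $\|b\|_\infty\le u_0/(1-2\eta)$ passes from one block to the next. It holds initially because $L\le n$. Within a block, (11) loses at most a further factor $(1+\eta)/(1-\eta)$. Folding multiplies the bound by four. $\square$

## 6 Critical Width and Reliability of Detection

**Theorem 4.** There is $\beta_0>0$, depending only on $r,r_s,\bar p$, with the following property. If $r'\ge r$ and $\beta\le\beta_0$, then for all $n\ge W\ge1$, with $\kappa=W/\beta$,
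$$\max\Big\{\frac1{nW},\,e^{-C\kappa/\log\kappa}\Big\}\le V\le2\max\Big\{\frac1{nW},\,e^{-c\kappa/\log\kappa}\Big\}.$$

**Proof.** The lower bounds come from Theorems 1 and 2. For the upper bound, take
$$L=\min\big\{n,\lfloor e^{c_1\kappa/\log\kappa}\rfloor\big\}$$
with $c_1$ small. Since $\kappa\ge W/\beta_0$, a sufficiently small $\beta_0$ ensures that $L\ge W$ and $J\log J\le Cc_1\kappa$. Then $\beta\Gamma\le\beta_0+Cc_1$. Theorem 3 and Lemma 2 give $V\le2/(LW)$, which implies the stated bound with $c=c_1/2$. $\square$

In a corridor of fixed width, the attainable confidence thus stays bounded below however long the corridor is. A slowly growing width removes this guarantee.

**Corollary 1.** Let $r'\ge r$, fix $\beta\le\beta_0$, and let $n$ be sufficiently large.

1. If $W\ge C\beta\log n\log\log n$, the target can keep every posterior probability at most $2/(nW)$ at all times. In particular, $V\le2/(nW)$.
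2. If $W\le c\beta\log n\log\log n$, then $V\ge n^{-1/2}$.

**Proof.** For the first statement, apply Theorem 3 with $L=n$, noting that $J\log J\le C\log n\log\log n$. For the second, $\kappa/\log\kappa\le c\log n$ for large $n$. Apply Theorem 4 with this $c$ small. $\square$

An $\alpha$-detection in the sense of [1] is a stopping time together with a distinguished cell. Our posterior bounds apply to it, whichever filter produces it.

**Corollary 2.** Under the hypotheses of Corollary 1(1), one blind target strategy has the following property for every $\alpha$ and every search strategy. Given that an $\alpha$-detection occurs, the cell singled out by the first such detection contains the target with probability at most $2/|\mathcal A|$. If $r'<r$, the same holds on every grid and for every $\beta$, with the bound $e^{C\beta}/|\mathcal A|$.

**Proof.** Condition on the record at detection. Apply Corollary 1(1) or the posterior bound in the proof of Theorem 1. $\square$

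## 7 Conclusions

We studied how reliably noisy searchers can name the current cell of a blind target, given unlimited time. Slower searchers improve on guessing by at most a factor $e^{C\beta}$. For searchers at least as fast as the target and with weak sensors, the answer changes at a width of order $\beta\log n\log\log n$. Above that width, the flat belief used as a worst case in [1] has an attainable counterpart: the true posterior never exceeds twice the uniform one.

The constants are not sharp, and the searchers' guarantees rely on waiting for rare records. On square grids with $r'\ge r$, we have shown that $V$ has order $n^{-2}$ for small $\beta$ and order one for $e^\beta>(2r+1)^2$. Whether a single critical value of $\beta$ separates these behaviours remains open.
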